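# A Short Proof of the Effect of Initialization on LoRA Finetuning Dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Low Rank Adaptation (LoRA) starts from $BA=0$, either with $A$ random and $B=0$ (`Init[A]`) or the other way around (`Init[B]`). Hayou, Ghosh and Yu showed that at width $n$ the largest stable learning rate has order $n^{-1/2}$ in the first case and $n^{-1}$ in the second, and that only the first permits efficient feature learning. We read both theorems off a single $2\times2$ table. The hypotheses are those of the original proof, including its rule that sums do not cancel. We also show that this rule cannot be dropped, that it holds after an arbitrarily small random perturbation of the step sizes, and that the stability thresholds for Adam can be proved without it.

## 1 Introduction

Large pretrained models are often adapted to new tasks by training only a few parameters. LoRA [3] adds a trainable low rank product $BA$ to a frozen weight matrix, and sets one of the two factors to zero so that training begins at the pretrained model. Hayou, Ghosh and Yu [1] found that the choice of this factor determines how the learning rate must scale with width.

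Their proof sets up a calculus of exponents, the $\gamma$-operator, and derives a recursion for the exponents of the two factors. For each initialization, it then solves the recursion, solves a piecewise linear inequality, and computes the exponents of the feature updates. Here we replace these steps by one computation.

**Related Work.** The setting and the notion of efficient learning come from LoRA+ [2]. Li et al. [4] and Wu et al. [5] apply the $\gamma$-operator to more general initializations. Chen, Villar and Hayou [6] let the rank grow under SignSGD, again estimating the two factors for each scheme.

The closest work is by Liao and Yu [7], who study unequal learning rates. For $B_0=0$, they unroll the updates to split the output and its increment into a signal term and an initialization term, and they state non-cancellation hypotheses explicitly. The idea of expanding the product should be credited to them, and their two terms are the bottom row of our table. We keep the expansion term by term, so that every feature, under either scheme, is a sum over part of one array.

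**Contributions.**

1. We prove Theorems 1 and 2 of [1] together, with no exponent calculus, recursion or auxiliary lemma. The learning rate need not be a power of $n$. The whole proof is identity (2) and Appendix A.1.
2. Independently of that proof, we examine the no-cancellation rule, which [1] justifies informally (Propositions 1–3).

## 2 Setup and Definitions

A LoRA layer maps an input $z\in\mathbb R^n$ to $\bar Z=(W^*+BA)z$. The matrix $W^*$ is frozen, while $B\in\mathbb R^{n\times r}$ and $A\in\mathbb R^{r\times n}$ are trained. We omit the constant multiplier $\alpha/r$, which plays no role in the argument.

**Notation.** The width $n$ tends to infinity, with the rank $r$ and the step $t$ fixed. For a random scalar, $\|X\|=(\mathbb E X^2)^{1/2}$. The symbols $O,\Omega,\Theta$ refer to this norm, and apply to vectors and matrices entry by entry. We write $|z|_1$ and $|z|_2$ for the usual vector norms.

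### 2.1 Initialization Schemes

Each of $A_0$ and $B_0$ has iid centered entries, with variances $\sigma_A^2$ and $\sigma_B^2$ respectively.

- `Init[A]`: $\sigma_A^2=\Theta(n^{-1})$ and $\sigma_B=0$.
- `Init[B]`: $\sigma_A=0$ and $\sigma_B^2=\Theta(1)$.

### 2.2 LoRA Features

The features at step $t$ are $Z_A^t=A_tz$ and $Z_B^t=B_tZ_A^t$. With $\Delta$ denoting the change from step $t-1$ to step $t$,

$$
\Delta Z_B^t=\underbrace{B_{t-1}\Delta Z_A^t}_{\delta_t^1}+\underbrace{\Delta B_t\,Z_A^{t-1}}_{\delta_t^2}+\underbrace{\Delta B_t\,\Delta Z_A^t}_{\delta_t^3}.
$$

## 3 Finetuning Dynamics at Large Width

### 3.1 Simplified Setting

As in [1], one LoRA layer is trained on one data point, so $z$ is a fixed vector. If $d^t$ is the gradient of the loss in $\bar Z$ at step $t$, the gradients in $A$ and $B$ are $B_t^\top d^tz^\top$ and $d^t(Z_A^t)^\top$. The optimizer turns them into processed gradients $g_A^t$ and $g_B^t$. With learning rate $\eta=\eta_n>0$,

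$$
\Delta B_t=-\eta\,g_B^{t-1},\qquad \Delta Z_A^t=-\eta\,g_A^{t-1}z. \tag{1}
$$

**Assumption 1 (Normalized updates).** We have $z=\Theta(1)$. At each step, the entries of $g_B^t$ and of $g_A^tz/n$ lie between two positive constants in absolute value.

These are the size conditions of [1]. We read them as almost sure bounds, which justifies multiplying orders. If one instead postulates a product rule for orders, as [1] does, Appendix A.1 applies unchanged to $L^2$ bounds.

Our proof for step $t$ uses the lower bounds only for the updates made at steps $t-1$ and $t$. For $t\ge3$, it is therefore unaffected by the fact that Adam leaves one factor unchanged at the first step.

### 3.2 Stability and Feature Learning

**Definition 1** ([1, 2])**.** Finetuning is *stable* if $Z_B^t=O(1)$ for every $t$. Stable finetuning has *feature learning* if $\Delta Z_B^t=\Theta(1)$ for every $t\ge1$. It is *efficient* if $\delta_t^1,\delta_t^2=\Theta(1)$ for every $t>1$.

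### 3.3 One Array for All the Features

Count the initialization as update number zero: $\Delta B_0=B_0$ and $\Delta Z_A^0=Z_A^0$. Put $P_{ij}=\Delta B_i\,\Delta Z_A^j$ for $i,j\ge0$. By distributivity,

$$
Z_B^t=\sum_{i,j\le t}P_{ij},\qquad
\Delta Z_B^t=\sum_{\max(i,j)=t}P_{ij},\qquad
\delta_t^1=\sum_{i<t}P_{it},\qquad
\delta_t^2=\sum_{j<t}P_{tj}. \tag{2}
$$

Entry $p$ of each feature is thus a sum of a bounded number of scalar terms $(\Delta B_i)_{pk}(\Delta Z_A^j)_k$. By the triangle inequality, its order is at most that of its largest term.

For lower bounds, the proof in [1] applies the addition rule $\gamma[v+v']=\max(\gamma[v],\gamma[v'])$ to every sum, where $v=\Theta(n^{\gamma[v]})$. We record the instances we need as a hypothesis.

**Assumption 2 (No cancellation).** Each entry of the sums in (2), and of $Z_A^t=\sum_{j\le t}\Delta Z_A^j$, has the order of its largest scalar term. For $\delta_t^1$ and $\delta_t^2$, this is required only when $t>1$.

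None of our upper bounds uses Assumption 2. All proofs are in Appendix A.

### 3.4 `Init[A]` is efficient at rate $n^{-1/2}$, but $Z_A$ grows

**Theorem 1** ([1, Theorem 1])**.** *Under Assumptions 1 and 2, with `Init[A]` and fixed $t\ge1$:*

- *Stability: $Z_B^t=O(1)$ if and only if $\eta=O(n^{-1/2})$.*
- *Feature learning: $\Delta Z_B^t=\Theta(1)$ if and only if $\eta=\Theta(n^{-1/2})$. At this rate, finetuning is efficient.*
- *Internal instability: $Z_A^t=\Theta(1+\eta n)$, which diverges whenever $\eta n\to\infty$.*

For $\eta=\Theta(n^\gamma)$, the three conditions read $\gamma\le-1/2$, $\gamma=-1/2$ and $\gamma>-1$. The last includes the range stated in [1].

### 3.5 `Init[B]` is limited to rate $n^{-1}$, where $B$ does not learn

**Theorem 2** ([1, Theorem 2])**.** *Under Assumptions 1 and 2, with `Init[B]` and fixed $t\ge1$:*

- *Stability: $Z_B^t=O(1)$ if and only if $\eta=O(n^{-1})$.*
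- *Feature learning: $\Delta Z_B^t=\Theta(1)$ if and only if $\eta=\Theta(n^{-1})$.*
- *No stable learning rate is efficient. At any stable rate, $Z_A^t=O(1)$ and $B$ is untrained in the limit:*

$$
\delta_t^2,\quad \delta_t^3,\quad B_t-B_0,\quad Z_B^t-B_0Z_A^t\;=\;O(n^{-1}).
$$

### 3.6 The role of the no-cancellation rule

The next three results are not used to prove the theorems. The first shows that every proof needs some hypothesis beyond Assumption 1.

**Proposition 1.** *Theorem 1 is false under Assumption 1 alone, even for SignSGD on a convex loss.*

The second gives a precise sense in which the rule is generic, in the spirit of smoothed analysis [9].

**Proposition 2.** *Fix $\varepsilon\in(0,1)$. At every step, multiply each row of $g_A$ and each column of $g_B$ by its own fresh independent factor, uniform on $\{1-\varepsilon,1+\varepsilon\}$. If the resulting run satisfies Assumption 1, then it satisfies Assumption 2.*

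The third concerns unperturbed Adam [8], with bias correction, no weight decay, no denominator offset, and $0/0=0$. Its parameters $\beta_1,\beta_2\in(0,1)$ enter through $\kappa=\sqrt{1+\beta_2}/(1+\beta_1)$. The default values $(0.9,0.999)$ give $\kappa<0.75$.

**Proposition 3.** *Run Adam with $\kappa<1$ from a Gaussian initialization. In place of Assumptions 1 and 2, suppose that $z=\Theta(1)$, that $d^0$ has no zero entry, and, for `Init[A]`, that $g_A^1\ne0$ almost surely. Then finetuning is stable if and only if $\eta=O(n^{-1/2})$ for `Init[A]`, and if and only if $\eta=O(n^{-1})$ for `Init[B]`.*

## 4 Conclusion and Limitations

The gap between the two schemes comes from one product. An update of $Z_A$ has size $\eta n$. With `Init[B]` it is multiplied by $B_0$, which has size $1$. With `Init[A]` it is multiplied only by updates of $B$, which have size $\eta$. The thresholds are therefore $\eta n=1$ and $\eta^2n=1$.

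The original proof is already short, and our saving consists of removing its recursion and merging its two calculations. We keep its scope: one data point, fixed rank, a fixed number of steps, and no cancellation. As in [1], the statement that $B$ is untrained concerns the contribution of its updates along the given run. We do not compare two separately trained models.

## Appendix A: Theory and Proofs

### A.1 Proof of Theorems 1 and 2

The entries of $Z_A^0$ have norm $a=\sigma_A|z|_2$, and those of $B_0$ have norm $b=\sigma_B$. One of $a,b$ is zero and the other is $\Theta(1)$. By (1) and Assumption 1, later updates of $Z_A$ have size $\eta n$ and later updates of $B$ have size $\eta$. The scalar terms of $P_{ij}$ therefore have the following orders.

| | $j=0$ | $j\ge1$ |
|---|---|---|
| $i=0$ | $0$ | $b\eta n$ |
| $i\ge1$ | $a\eta$ | $\eta^2n$ |

By (2) and Assumption 2, with $t>1$ for the lower bounds on $\delta_t^1$ and $\delta_t^2$,

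$$
\begin{aligned}
Z_B^t,\ \Delta Z_B^t&=\Theta(a\eta+b\eta n+\eta^2n), &\qquad Z_A^t&=\Theta(a+\eta n),\\
\delta_t^1&=\Theta(b\eta n+\eta^2n), & \delta_t^2&=\Theta(a\eta+\eta^2n).
\end{aligned} \tag{3}
$$

With `Init[A]`, $b=0$ and the first order in (3) is $\eta+\eta^2n$. This is bounded exactly when $\eta^2n=O(1)$. In that case $\eta\to0$, so it is $\Theta(1)$ exactly when $\eta^2n=\Theta(1)$, and then $\delta_t^1,\delta_t^2=\Theta(1)$. The order of $Z_A^t$ is given in (3).

With `Init[B]`, $a=0$ and the first order is $\eta n(1+\eta)$. This is $O(1)$, or $\Theta(1)$, exactly when $\eta n$ is. When $\eta n=O(1)$, we have $Z_A^t=O(1)$ and $B_t-B_0=O(n^{-1})$, and the bottom row of the table is $O(n^{-1})$. That row contains every term of $\delta_t^2$, of $\delta_t^3=P_{tt}$, and of $Z_B^t-B_0Z_A^t$. ∎

### A.2 Proof of Proposition 1

Take $r=1$, $z=\mathbf 1$ and $B_0=0$, and let $A_0$ have uniform entries $\pm n^{-1/2}$. Use the loss $|Z_B-\mathbf 1|_1$ and SignSGD with $\operatorname{sign}(0)=1$. At every step, including the first, $d^t$ and $g_B^t$ have entries $\pm1$ and $g_A^tz=\pm n$. So Assumption 1 holds.

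Let $\eta\ge2n^{-1/2}$. The entries of $B_1$ are $\pm\eta$, and $|Z_A^0|\le\sqrt n$. Each entry of $Z_B^1$ thus has absolute value at least $\eta(\eta n-\sqrt n)\ge2$. Hence $d^1=\operatorname{sign}(B_1Z_A^1)$, so $g_B^1=\operatorname{sign}(B_1)$ and $B_2=0$.

It follows that $Z_B^2=0$ and $\delta_3^1=0$. The choice $\eta=n^{-1/4}$ contradicts the stability clause at $t=2$. The choice $\eta=2n^{-1/2}$ contradicts efficiency. ∎

### A.3 Proof of Proposition 2

If a factor $\xi$ is independent of the pair $(U,V)$, then

$$
\|U+\xi V\|^2=\|U+V\|^2+\varepsilon^2\|V\|^2\ge(\varepsilon/2)^2\|\xi V\|^2. \tag{4}
$$

Applying (4) to the factors of a step $s\ge1$ gives $B_s=\Omega(\eta)$. Since also $b\le\|(B_s)_{pk}\|+O(\eta)$, we obtain $B_s=\Omega(b+\eta)$. In the same way, $Z_A^s=\Omega(a+\eta n)$.

Now apply (4) to entry $p$ of each feature, using two of the factors of step $t$.

- For the factor on the first row of $g_A$, the part $\xi V$ is $(B_t)_{p1}(\Delta Z_A^t)_1$ in $Z_B^t$ and $\Delta Z_B^t$. In $\delta_t^1$ it is $(B_{t-1})_{p1}(\Delta Z_A^t)_1$. These three features are therefore $\Omega((b+\eta)\eta n)$.
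- For the factor on the first column of $g_B$, the part $\xi V$ is $(\Delta B_t)_{p1}(Z_A^t)_1$ in $Z_B^t$ and $\Delta Z_B^t$. In $\delta_t^2$ it is $(\Delta B_t)_{p1}(Z_A^{t-1})_1$. These three features are therefore $\Omega(\eta(a+\eta n))$.

Here $t>1$ for $\delta_t^1$ and $\delta_t^2$. By the table, which uses only Assumption 1, these bounds match the largest term of each sum. ∎

### A.4 Proof of Proposition 3

An entry of Adam's processed gradient is a weighted mean of past gradients divided by a weighted root mean square. The weights are positive and independent of $n$, so the entry is bounded at each fixed step. The upper bounds in (3) follow, which proves sufficiency.

For necessity we use the rank one form of the gradient in $A$, as in the SignSGD computation of [1, 2]. Adam's first processed gradient is the sign of the gradient.

*`Init[B]`.* We have $B_1=B_0$, and $B_0^\top d^0$ almost surely has no zero entry. So $Z_B^1=\eta|z|_1B_0s$ for some random $s\in\{\pm1\}^r$. Moreover,

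$$
|(B_0s)_p|\ge\min_{s'\in\{\pm1\}^r}|(B_0s')_p|.
$$

The right side is $\sigma_B$ times an almost surely positive variable whose law does not depend on $n$. Thus $Z_B^1=\Omega(\eta n)$, and stability forces $\eta=O(n^{-1})$.

*`Init[A]`.* Let $s=\operatorname{sign}(Z_A^0)$, which lies in $\{\pm1\}^r$ almost surely. Then $A_1=A_0$ and $B_1=-\eta\operatorname{sign}(d^0)s^\top$. For a parameter whose first two gradients are $x$ and $y$, Adam's second processed gradient is

$$
\varphi(x,y)=\kappa\,\frac{\beta_1x+y}{\sqrt{\beta_2x^2+y^2}}.
$$

This function satisfies $\varphi(\lambda x,\lambda y)=\operatorname{sign}(\lambda)\varphi(x,y)$ for $\lambda\ne0$, and $\operatorname{sign}(x)\varphi(x,y)\ge-\kappa$. Therefore $B_2=-\eta\,ws^\top$, where

$$
w_p=\operatorname{sign}(d_p^0)+\varphi(d_p^0,d_p^1),\qquad |w_p|\ge1-\kappa.
$$

The first gradient in $A$ is zero. The second, $B_1^\top d^1z^\top$, is a multiple of $sz^\top$ and is nonzero by hypothesis. Since $\varphi(0,y)=\kappa\operatorname{sign}(y)$, we get $\Delta Z_A^2=\pm\kappa\eta|z|_1s$. Finally, $Z_B^2=B_2\Delta Z_A^2+B_2Z_A^0$, so

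$$
\|(Z_B^2)_p\|\ge\kappa(1-\kappa)\,r\,\eta^2|z|_1-O(\eta).
$$

As $|z|_1=\Theta(n)$, the right side is unbounded unless $\eta=O(n^{-1/2})$. ∎
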